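# Transformers Need Logarithmic Context to Handle Endogeneity in Large Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained transformer reads only $n$ samples at a time. To run in-context instrumental variable (IV) regression on $N\gg n$ samples, Liang, Balasubramanian and Lai call their model on random subsamples and report the median. We determine how long the context must be for this procedure to reach the full-sample rate $N^{-1/2+o(1)}$ with the best possible model. For Gaussian tasks with any fixed numbers of regressors and instruments, there is a sharp threshold $n\sim\tau\log N$. We compute $\tau$ for every instrument strength $\rho$, both for the median and for the mean of clipped outputs. As $\rho\to0$, the required value of $n\rho^2/\log N$ tends to about $0.195$ for the median and to $4/\pi^2$ for the mean. The median of just-identified two-stage least squares (2SLS) estimates needs at least $1$. We also find the exact exponential rate of the smallest worst-case bias of a clipped IV estimator.

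## 1 Introduction

Transformers can solve a regression problem from examples in their prompt, with no change to their weights (Garg et al., 2022; Bai et al., 2023). Liang et al. (2024) extended this ability to endogenous regressors. They constructed a transformer that emulates 2SLS, bounded the excess loss after pretraining, and extracted coefficient estimates from the model's predictions.

Their theory assumes that the dataset fits in the prompt, but their real dataset does not. It has 6421 observations and their model reads 50. They therefore run the model on 500 random subsamples and take the median (their Appendix C.6).

Without endogeneity, this costs only a constant factor. In a Gaussian regression, least squares on a short context is symmetric about the truth, so its errors cancel across subsamples. IV estimates are biased, and aggregation does not remove bias. On the other hand, a pretrained model need not imitate any classical estimator, and it could be designed with the aggregation in mind. This leads to our question:

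> *How long must the context be before some model, aggregated over subsamples, is as accurate as IV regression on the whole dataset?*

Our contributions are the following.

- We find the exact exponent of the minimax bias of a clipped IV estimator, with unknown covariance and no sign restriction on the first stage (Theorem 2.1).
- We deduce the optimal error exponent for the mean of clipped outputs whenever $n$ is proportional to $\log N$ (Theorem 3.1).
- We find the sharp threshold for the median, which is strictly smaller than that for the mean (Theorem 3.2). The lower bound holds for every architecture and every pretraining scheme.
- We show that ReLU-attention transformers attain both thresholds (Corollary 3.1), and that emulating 2SLS does not (Proposition 3.1).

### 1.1 Related works

**In-context learning.** Recent models amortize IV bounds (Balazadeh et al., 2026) and proximal causal inference (Muller et al., 2026) in one forward pass. Diskin et al. (2023) train networks with a bias penalty, partly so that their outputs can be averaged. We know of no earlier determination of the context length needed for aggregation under endogeneity.

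**Bias in IV regression.** Classical corrections remove the leading term of a bias expansion (Nagar, 1959; Fuller, 1977). Hirano and Porter (2015) prove that mean- and median-unbiased estimation are impossible when the first stage is unrestricted. Andrews and Armstrong (2017) obtain exact unbiasedness when the first-stage sign and the reduced-form covariance are known, at the price of infinite variance. Angrist and Kolesár (2024) study the median bias of just-identified IV. Our lower bounds start from the same fact as Hirano and Porter: with a zero first stage, one distribution is compatible with many coefficients. We compute how much this costs on tasks whose first stage is bounded away from zero.

**Divide and conquer.** Zhang et al. (2013) and Rosenblatt and Nadler (2016) analyze averages of local estimators, and Minsker (2019) analyzes medians. Their general guarantees need blocks of size polynomial in $N$. We optimize over the local estimator and determine the constant in front of $\log N$. Complex-analytic bounds on bias–variance tradeoffs appear in Polyanskiy and Wu (2019).

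*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\operatorname{cond}$ is the condition number, $\mathbf I$ is the identity matrix, and $a_+=\max\{a,0\}$. We write $a\lesssim b$ if $a\le Cn^kb$ for large $n$, where $k$ depends only on the dimensions $p,q$. The constant $C$ may depend on fixed parameters, but not on $n$, the task, or the arguments of the functions involved. Thus **$\lesssim$ hides polynomial factors in $n$**.

## 2 Endogeneity and the Bias of a Single Context

Fix $q\ge p\ge1$ and put $d=p+q+1$. We consider
$$
y=\beta^\top x+\epsilon_1,\qquad x=\Theta^\top z+\epsilon_2,\qquad x\in\mathbb R^p,\ z\in\mathbb R^q,
$$
where $(z,\epsilon_1,\epsilon_2)$ is centered Gaussian and $z$ is independent of $(\epsilon_1,\epsilon_2)$. These are the tasks in Algorithm 1 of Liang et al. (2024) with the data left unclipped, as in their experiments.

We identify a task with the covariance matrix $\Sigma$ of $(z,x,y)$, and define
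$$
\mathbf C(\Sigma)=\Sigma_{xx}^{-1}\Sigma_{xz}\Sigma_{zz}^{-1}\Sigma_{zx},\qquad
\mathbf m(\Sigma)=\Sigma_{xx}^{-1}\Sigma_{xz}\Sigma_{zz}^{-1}\Sigma_{zy}.
$$
Then $\mathbf m=\mathbf C\beta$. The eigenvalues of $\mathbf C$ are the squared canonical correlations between $z$ and $x$. For $p=1$, $\mathbf C$ is the first-stage $R^2$.

**Assumption 1 (Task class).** Fix $\rho\in(0,1)$. The class $\mathcal P_n(\rho)$ consists of the tasks satisfying:

i. Instrument strength: every eigenvalue of $\mathbf C(\Sigma)$ is at least $\rho^2$.

ii. Bounded parameters: $\|\beta\|\le1$ and $n^{-1/2}\mathbf I\preceq\Sigma\preceq n^{1/2}\mathbf I$.

A *learner* is any measurable, possibly randomized, map $f$ from $n$ samples to $\mathbb R^p$. It is *clipped at $T$* if its coordinates always lie in $[-T,T]$. A transformer followed by coefficient extraction is a learner.

**Definition 2.1 (Rate function).** Put $c=\operatorname{artanh}\rho$ and $I(\rho)=-\frac12\log(1-\rho^2)$. Let
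$$
\psi(t)=t\arctan t-\tfrac12\log(1+t^2),\qquad
A_W(v)=\frac2\pi\int_v^W\frac{\arctan t}{\sqrt{t^2-v^2}}\,dt .
$$
For $\lambda\ge0$, let $W$ be the largest solution of
$$
\int_0^W\big(A_W(v)-c\big)_+\,dv=\lambda, \tag{1}
$$
and set $J(\rho,\lambda)=\psi(W)$. In particular,
$$
J(\rho,0)=\psi(W)\quad\text{where}\quad\int_0^W\frac{\arctan t}{t}\,dt=\frac\pi2\operatorname{artanh}\rho. \tag{2}
$$

By Lemma A.1, $J$ is well defined, continuous, and strictly increasing in $\lambda$.

**Theorem 2.1 (Minimax bias).** *There is $k=k(p,q)$ such that, for all clipping levels with $n^k\le T_n\le e^{o(n)}$,*
$$
\inf_{f\text{ clipped at }T_n}\ \sup_{\Sigma\in\mathcal P_n(\rho)}\|\mathbb E_\Sigma f-\beta\|=\exp\big(-nJ(\rho,0)+o(n)\big).
$$

**Remark 2.1.** A natural benchmark is the exponent $I(\rho)$. When $p=q=1$ and the correlation is $\rho$, the estimated first stage has the wrong sign with probability $e^{-nI(\rho)+o(n)}$. When $p=1$ and $q=2$, the exact formula of Richardson (1968), averaged over the instruments, gives 2SLS a bias proportional to $e^{-nI(\rho)}$.

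The optimal exponent is always larger. By (2), $W\ge\pi c/2$ and $dJ/dc=\pi W/2$. Since $I(\rho)=\log\cosh c\le c^2/2$,
$$
J(\rho,0)\ge\frac{\pi^2c^2}{8}\ge\frac{\pi^2}{4}I(\rho). \tag{3}
$$

The proof of Theorem 2.1 is in Appendix A. The bias of a learner extends holomorphically in the Fisher transform of the first-stage correlation, and it cannot be small at the origin for every $\beta$. We solve the extremal problem of making such a function small on $(-\infty,-c]\cup[c,\infty)$. We then turn the solution into an estimator.

## 3 Transformers on Datasets Longer Than Their Context

### 3.1 Subsample aggregation

**Algorithm 1 (Subsample aggregation).** The input is a learner $f$, a dataset of $N$ independent samples from one task, and an odd number $R$ of calls.

1. Independently for $r=1,\dots,R$, draw $n$ distinct samples uniformly at random and evaluate $f$ on them with fresh internal randomness.
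2. Return the mean $\hat\beta_{\rm mean}$ or the coordinatewise median $\hat\beta_{\rm med}$ of the $R$ outputs.

We write
$$
\mathrm{Err}_\bullet(f)=\sup_{\Sigma\in\mathcal P_n(\rho)}\big(\mathbb E\|\hat\beta_\bullet-\beta\|^2\big)^{1/2}.
$$
Throughout this section, $N\to\infty$ with
$$
n/\log N\to\tau\in(0,\infty),\qquad N/n\le R\le N.
$$
The number of calls thus ranges from one pass over the data to one call per observation.

### 3.2 Averaging the outputs

**Theorem 3.1 (Optimal error of the mean).** *For $T_n$ as in Theorem 2.1,*
$$
\inf_{f\text{ clipped at }T_n}\mathrm{Err}_{\rm mean}(f)=N^{-\min\{1/2,\ \tau J(\rho,0)\}+o(1)}.
$$
*Hence the full-sample exponent is attainable exactly when $\tau\ge\tau_{\rm mean}(\rho):=1/(2J(\rho,0))$.*

The proof is in Appendix B.1.

### 3.3 Taking the median

Our main result places no restriction on the learner.

**Theorem 3.2 (Sharp threshold for the median).** *Let*
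$$
\tau_{\rm med}(\rho)=\frac1{2J(\rho,I(\rho))}.
$$

i. *If $\tau>\tau_{\rm med}(\rho)$, some learner clipped at $2$ has $\mathrm{Err}_{\rm med}(f)\le(\log N)^{O(1)}N^{-1/2}$.*

ii. *If $\tau<\tau_{\rm med}(\rho)$, there is $\delta>0$ such that, for all large $N$, every learner has $\mathrm{Err}_{\rm med}(f)\ge N^{-1/2+\delta}$.*

The learner in part (i) has the following form. Here $S$ is the Gram matrix of the $n$ vectors $(z_j,x_j,y_j)$.

**Algorithm 2 (An optimal learner for the median).**

1. Compute a weight $\bar\chi(S)\in[0,1]$, which measures whether the sample first stage has strength nearly $\rho$ or more.
2. Compute a bounded statistic $h(S)$ whose expectation is exponentially close to $\beta\,\mathbb E\bar\chi$.
3. Put $M=2+\sup\|h\|$ and draw $U$ uniformly from $[-1,1]$. In coordinate $i$, output $(h_i+MU)/\bar\chi$ clipped to $[-2,2]$. Division by zero gives $\pm\infty$.

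Step 3 uses classical dithering to make the output's distribution function linear. When the first stage looks weak, the learner in effect only votes "up" or "down". If the instrument were irrelevant, it would do so on all but a fraction of roughly $e^{-nI(\rho)}$ of the contexts. This weakens the obstruction at the zero first stage by the same factor, which explains the argument $\lambda=I(\rho)$. Part (ii) shows that nothing more can be gained. The proof is in Appendix B.2.

### 3.4 Comparison with 2SLS

**Proposition 3.1 (Median of 2SLS estimates).** *Let $p=q=1$ and $\tau<\tau_{\rm 2SLS}(\rho):=1/(2I(\rho))$. Then $\mathrm{Err}_{\rm med}(\mathrm{2SLS})\ge N^{-\tau I(\rho)-o(1)}$.*

By (3) and the monotonicity of $J$, every $\rho$ satisfies
$$
\tau_{\rm med}<\tau_{\rm mean}\le\frac4{\pi^2}\,\tau_{\rm 2SLS}.
$$
The thresholds have simple limits for weak instruments. Let $\theta\approx0.805$ be the root in $(0,\pi/2)$ of $\theta\sec^2\theta-\tan\theta=2/\pi$.

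| Procedure | $\lim_{\rho\to0}\rho^2\tau(\rho)$ |
|---|---|
| Median of 2SLS, $p=q=1$ (necessary length) | $1$ |
| Mean, best clipped learner | $4/\pi^2\approx0.405$ |
| Median, best learner | $(4/\pi^2)\cos^2\theta\approx0.195$ |

In this limit, a model that emulates 2SLS needs more than five times the context of the best model. The proofs are in Appendix B.3.

### 3.5 Transformers attain the thresholds

**Corollary 3.1.** *The upper bounds in Theorems 3.1 and 3.2 are attained by transformers with one ReLU attention layer and one MLP layer, as defined by Liang et al. (2024). The coefficients are extracted by their finite-difference method with step $1$, and the query's instrument supplies the random number $U$.*

This is an existence statement, proved in Appendix B.4. It gives no bound on the width of the MLP.

**Remark 3.1.** Squared-error pretraining targets a posterior mean, which is poorly suited to averaging. For a prior on $\mathcal P_n(\rho)$, the posterior mean $f$ satisfies the classical identity $\mathbb E[\beta^\top(\beta-f)]=\mathbb E\|\beta-f\|^2$. Since $\|\beta\|\le1$, its worst-case bias is at least its Bayes risk on a single context. No number of calls removes this error.

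**Remark 3.2.** The lower bounds concern Algorithm 1, in which each call returns an estimate of $\beta$. If the calls could return their Gram matrices for pooling, there would be no barrier.

## 4 Conclusion

Under endogeneity, subsample aggregation has a sharp logarithmic threshold in the context length. We computed it for the median and for the clipped mean. It depends on the instrument strength but not on the numbers of regressors and instruments.

Our results are asymptotic and assume Gaussian tasks, fixed dimensions, and a known lower bound $\rho$. We have not determined the median's error exponent below its threshold, or the threshold for the mean of unclipped outputs. Whether gradient-based pretraining can find the optimal learners also remains open.

## A Proofs For Section 2

Let $\mathbb S=\{s\in\mathbb C:|\operatorname{Im}s|<\pi/2\}$ and $n'=n-8p-2d^2$.

### A.1 An extremal problem on the strip

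**Lemma A.1 (Rate function).** *$J$ is well defined, continuous, and strictly increasing in $\lambda$. For $t,w\in[0,W]$ and $\theta\in[0,\pi/2)$,*
$$
\int_t^W\frac{vA_W(v)}{\sqrt{v^2-t^2}}\,dv=\psi(W)-\psi(t), \tag{4}
$$
$$
\int_0^wA_W(v)\,dv=\frac2\pi\int_0^W\arctan(u)\arcsin\big(\min\{1,w/u\}\big)\,du, \tag{5}
$$
$$
\sup_{t\ge0}\big(t\theta-\psi(t)\big)=-\log\cos\theta,\quad\text{attained at }t=\tan\theta. \tag{6}
$$

*Proof.* A substitution gives
$$
A_W(v)=\frac2\pi\int_0^{\sqrt{W^2-v^2}}\frac{\arctan\sqrt{v^2+u^2}}{\sqrt{v^2+u^2}}\,du. \tag{7}
$$
So $A_W(v)$ is jointly continuous, decreases strictly in $v$ to $A_W(W)=0$, and increases strictly to infinity in $W$. The left side of (1) vanishes while $A_W(0)\le c$, and afterwards increases strictly to infinity. This gives existence and monotonicity.

Fix $W'>0$. The solution is below $W'$ exactly when the left side of (1) at $W'$ exceeds $\lambda$. It is above $W'$ exactly when that side is below $\lambda$ or $A_{W'}(0)<c$. Both conditions are open in $(\rho,\lambda)$, so the solution is continuous.

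Since $\psi'=\arctan$, (6) is immediate. Identities (4) and (5) follow from Fubini's theorem, using $\int_t^u v\,dv/\sqrt{(v^2-t^2)(u^2-v^2)}=\pi/2$ for (4). ∎

The next construction multiplies factors of the form $\cosh(a\sqrt{v^2-t^2})$. Single factors of this kind are classical in window design; see Kaiser and Schafer (1980).

**Lemma A.2 (Optimal window).** *Let $\lambda\ge0$ and $J'<J(\rho,\lambda)$. For large $n$ there is an even entire function $F$ with $F(0)=1$ such that*
$$
|F(s)|\lesssim e^{n\lambda}(\cos\operatorname{Im}s)^{-n'}\quad(s\in\mathbb S),\qquad
|F(s)|\lesssim e^{-n(J'-\lambda)}\quad(s\in\mathbb R,\ |s|\ge c).
$$

*Proof.* Choose $\rho'<\rho$ with $J(\rho',\lambda)>J'$. Let $c'=\operatorname{artanh}\rho'$, let $W$ solve (1) for $(c',\lambda)$, and let $w\in[0,W)$ satisfy $A_W(w)=c'$.

Define a measure $\nu$ on $(0,W]$ by $\nu((v,W])=A_W(v)$, and put $\phi_t(v)=v-\sqrt{(v^2-t^2)_+}$. By (4), $\int\phi_t\,d\nu=\psi(t)$ for $t\in[0,W]$. Also $\phi_t(v)\le v$, and $\int_{(0,w]}v\,d\nu=\lambda$ by (1). Hence the restriction of $\nu$ to $(w,W]$ has mass $c'$ and integrates $\phi_t$ to at least $\psi(t)-\lambda$.

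We discretize this restriction. The function $\phi_t(v)/t^2$ is at most $1/v$. It extends continuously to $[0,W]\times(0,W]$, with value $1/(2v)$ at $t=0$. By Fatou's lemma, $\int d\nu/v\le1$. Given $\delta>0$, we may therefore discard a neighborhood of $0$ and round to a finite grid, losing at most $\delta t^2$ in $\int\phi_t$ for every $t\in[0,W]$. Since $\phi_t(W)\ge t^2/(2W)$, an extra atom of mass $2W\delta$ at $W$ repairs the loss.

For small $\delta$, we obtain finitely many $a_j>0$ and $v_j\in(0,W]$, independent of $n$, with
$$
\sum_ja_j<c,\qquad \sum_ja_j\phi_t(v_j)\ge\psi(t)-\lambda\quad(0\le t\le W).
$$
Taking $t=W$ shows that $H:=\sum_ja_jv_j\ge J'-\lambda$. Define
$$
P(t)=\frac{\sin^2t}{t^2}\prod_j\cosh^2\!\Big(\frac{n'a_j}{2}\sqrt{v_j^2-t^2}\Big),\qquad
F(s)=\frac{\int_{-W}^WP(t)e^{in'ts}\,dt}{\int_{-W}^WP(t)\,dt}.
$$
The function $P$ is even, entire, and nonnegative on $\mathbb R$. Its exponential type is at most $2+n'\sum a_j$, which is below $n'c$ for large $n$. On the real line,

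- $P(t)\le\exp\big(n'(H+\lambda-\psi(|t|))\big)$ for $|t|\le W$;
- $P(t)\le t^{-2}$ for $|t|\ge W$;
- $P(t)\ge e^{n'H}/C$ for $|t|\le n^{-1/2}$, because $\phi_t(v)\le t^2/v$.

The denominator of $F$ is thus at least $e^{n'H}/(C\sqrt n)$. The first claim now follows from (6). For real $|s|\ge c$, the Paley–Wiener theorem gives $\int_{\mathbb R}P(t)e^{in'ts}dt=0$. The numerator then has modulus at most $2/W$, which proves the second claim. ∎

**Lemma A.3 (Matching converse).** *Let $\lambda>0$. There are $\theta_0<\pi/2$ and a measure $\omega$ on $\{s\in\mathbb R:|s|\ge c\}$, of total mass $\gamma\in(0,1)$, with the following property. If $G$ is holomorphic on $|\operatorname{Im}s|<\theta_0$ and $|G(s)|\le B(\cos\operatorname{Im}s)^{-n}$ there, with $B\ge1$, then for every $K$,*
$$
\log|G(0)|\le\log B+n\big(\gamma J(\rho,\lambda)-\lambda\big)+\int_{|s|\le K}\log|G|\,d\omega. \tag{8}
$$

*Proof.* Let $W$ solve (1), and let $w\in(0,W)$ satisfy $A_W(w)=c$. Put
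$$
V=\sqrt{W^2-w^2},\qquad t(u)=\sqrt{w^2+u^2},\qquad \alpha(u)=\frac{\arctan t(u)}{t(u)}.
$$
By (7), $\frac1\pi\int_{-V}^V\alpha=c$. Since $\operatorname{Re}\cosh\zeta>0$ on $\mathbb S$, the function
$$
\sigma(\zeta)=\frac{w\sinh\zeta}{\pi}\int_{-V}^V\frac{\alpha(v)\,dv}{w\cosh\zeta-iv}
$$
is holomorphic on $\mathbb S$. It vanishes at $0$ and is bounded at infinity. Because $\alpha$ is smooth, $\sigma$ extends continuously to the boundary, except at four points where it grows logarithmically.

At a boundary point, write $w\cosh\zeta=iu$, so that $w\sinh\zeta=\pm it(u)$. There are two cases.

- If $|u|<V$, the real part of the integral is a Poisson integral with limit $\pi\alpha(u)$. Hence $|\operatorname{Im}\sigma|=\arctan t(u)$.
- If $|u|>V$, then $\sigma$ is real, and $|\sigma|=\frac2\pi\int_0^V\alpha(v)\frac{t(u)|u|}{u^2-v^2}\,dv\ge c$.

By the Phragmén–Lindelöf principle, $|\operatorname{Im}\sigma|\le\arctan W$ on $\mathbb S$. Choose $\theta_0\in(\arctan W,\pi/2)$.

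Give $\zeta\in\partial\mathbb S$ the harmonic measure seen from $0$. Its density on each boundary line is $1/(2\pi\cosh\operatorname{Re}\zeta)$, so $u$ has density $w/(\pi t(u)^2)$. Let $\omega$ be the law of $\sigma(\zeta)$ restricted to the event $|u|>V$, and let $\gamma$ be the probability of that event.

By (6),
$$
\mathbb E[-\log\cos\operatorname{Im}\sigma]=\mathbb E\big[t(u)\arctan t(u);\,|u|<V\big]-\mathbb E\,\psi(\min\{t(u),W\})+\gamma\psi(W).
$$
The first term equals $\frac w\pi\int_{-V}^V\alpha=wc$. Since $\mathbb P(t(u)>r)=\frac2\pi\arcsin(\min\{1,w/r\})$, (5) and (1) show that the second expectation is $\int_0^wA_W=\lambda+wc$. The total is $\gamma J(\rho,\lambda)-\lambda$.

Finally, $G\circ\sigma$ is bounded and holomorphic, so $\log|G(0)|\le\mathbb E\log|G(\sigma(\zeta))|$. Applying the growth bound outside the event $\{|u|>V,\ |\sigma|\le K\}$ gives (8). ∎

### A.2 From holomorphic functions to estimators

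Let $\mathcal T$ be the set of complex symmetric $d\times d$ matrices with positive definite real part. Write $\Lambda\in\mathcal T$ as $\Lambda_0^{1/2}(\mathbf I+iY)\Lambda_0^{1/2}$, with $\Lambda_0=\operatorname{Re}\Lambda$, and define
$$
\Delta(\Lambda)=\frac{|\det\Lambda|}{\det\Lambda_0}=\det(\mathbf I+Y^2)^{1/2}.
$$
We have
$$
\operatorname{Re}(\Lambda^{-1})=\Lambda_0^{-1/2}(\mathbf I+Y^2)^{-1}\Lambda_0^{-1/2}, \tag{9}
$$
so inversion preserves both $\mathcal T$ and $\Delta$. Passing to a principal submatrix replaces $Y$ by a compression of $Y$. This cannot increase singular values, so it cannot increase $\Delta$.

The next lemma is related to the phase inequalities of Wang et al. (2020). We give a direct proof.

**Lemma A.4 (Complex canonical correlations).** *For $\Sigma\in\mathcal T$, the eigenvalues of $\mathbf C(\Sigma)$ are $\tanh^2s_1,\dots,\tanh^2s_p$ for some $s_i\in\mathbb S$, and*
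$$
\prod_{i=1}^p(\cos\operatorname{Im}s_i)^{-2}\le\Delta(\Sigma).
$$

*Proof.* Let $B$ be the $(z,x)$ block of $\Sigma$, and let $A$ be $B$ with its off-diagonal blocks negated. Then $\Delta(A)=\Delta(B)\le\Delta(\Sigma)$.

Pass to a unitary basis in which $A^{-1}B$ is upper triangular. In this basis, let $A_j$ be the leading $j\times j$ block of $A$. It has positive definite Hermitian part $H_j$. Put $a_j=\det A_j/\det A_{j-1}$, and define $b_j$ likewise. Comparing leading minors in $B=A(A^{-1}B)$ shows that the eigenvalues of $A^{-1}B$ are the ratios $b_j/a_j$.

There is a vector $u$ with $u_j=1$ and $A_ju=a_je_j$. Hence
$$
\operatorname{Re}a_j=u^*H_ju\ge\det H_j/\det H_{j-1}>0.
$$
Multiplying over $j$ gives $\prod_j\cos\arg a_j\ge1/\Delta(A)$, and the same holds for $B$.

Write $b_j/a_j=e^{2\xi_j}$ with $\operatorname{Im}\xi_j=(\arg b_j-\arg a_j)/2$, so that $\xi_j\in\mathbb S$. The inequality $\cos^2\frac{\theta-\theta'}2\ge\cos\theta\cos\theta'$ yields
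$$
\prod_j\cos^2\operatorname{Im}\xi_j\ge\Delta(\Sigma)^{-2}.
$$
The numbers $\tanh\xi_j$ are the eigenvalues of
$$
(A+B)^{-1}(B-A)=\begin{pmatrix}0&\Sigma_{zz}^{-1}\Sigma_{zx}\\ \Sigma_{xx}^{-1}\Sigma_{xz}&0\end{pmatrix},
$$
whose characteristic polynomial is $t^{q-p}\det(t^2\mathbf I-\mathbf C)$. Since $\tanh$ is odd and injective on $\mathbb S$, the $\xi_j$ consist of $\pm s_1,\dots,\pm s_p$ and $q-p$ zeros. The claim follows. ∎

We write $s(\Sigma)=(s_1,\dots,s_p)$, which is defined up to signs and order.

Constructing unbiased estimators by Laplace inversion is classical; see Ghurye and Olkin (1969). We need a quantitative version.

**Lemma A.5 (Laplace inversion).** *Suppose $g$ is holomorphic on $\mathcal T$ and*
$$
|g(\Lambda)|\lesssim\operatorname{cond}(\Lambda_0)^{2p}\,\Delta(\Lambda)^{n/2-d^2}.
$$
*Then there is a statistic $h_0$ with $|h_0(S)|\lesssim\operatorname{cond}(S)^{2p}$ and $\mathbb E_\Sigma h_0(S)=g(\Sigma^{-1})$ for every real $\Sigma\succ0$.*

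*Proof.* Put $\tilde g(\Lambda)=g(\Lambda)(\det\Lambda)^{-n/2}$. For real symmetric $S$, define
$$
u(S)=c_d\int\tilde g(\Lambda_0+iH)\,e^{\operatorname{tr}((\Lambda_0+iH)S)/2}\,dH,
$$
where $H$ ranges over real symmetric matrices and $c_d$ is the Fourier inversion constant. Since $\Delta^2\ge1+\|Y\|_F^2$ and $d^2>d(d+1)/2$, the integral converges absolutely and locally uniformly in $\Lambda_0$. By Cauchy's theorem it does not depend on $\Lambda_0$.

Substituting $H=\Lambda_0^{1/2}Y\Lambda_0^{1/2}$ gives
$$
|u(S)|\lesssim\operatorname{cond}(\Lambda_0)^{2p}(\det\Lambda_0)^{-(n-d-1)/2}e^{\operatorname{tr}(\Lambda_0S)/2}. \tag{10}
$$
If $v^\top Sv<0$ for some $v$, take $\Lambda_0=\mathbf I+tvv^\top$ and let $t\to\infty$ to get $u(S)=0$. For $S\succ0$, put
$$
h_0(S)=2^{nd/2}\,\Gamma_d(n/2)\,(\det S)^{-(n-d-1)/2}\,u(S),
$$
where $\Gamma_d$ is the multivariate gamma function. Take $\Lambda_0=nS^{-1}$ in (10) and use Stirling's bound $\Gamma_d(n/2)\le C(n/2e)^{nd/2}$. This gives the stated bound on $h_0$, which is therefore integrable for large $n$.

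By the formula for the Wishart density and Fourier inversion,
$$
\mathbb E_\Sigma h_0=(\det\Sigma)^{-n/2}\int u(S)e^{-\operatorname{tr}(\Sigma^{-1}S)/2}dS=g(\Sigma^{-1}).\qquad∎
$$

For $\mathcal A\subseteq\{1,\dots,p\}$, let $s^{\mathcal A}$ denote $s$ with the coordinates in $\mathcal A$ set to zero.

**Lemma A.6 (Weighted debiasing).** *Let $\lambda\ge0$ and $0<J'<J(\rho,\lambda)$. Let $D=D_n$ be holomorphic on $\mathbb S^p$, real on $\mathbb R^p$, symmetric, and even in each variable. Suppose that for every $\mathcal A$,*
$$
|D(s^{\mathcal A})|\lesssim e^{-n\lambda|\mathcal A|}\prod_{i\notin\mathcal A}(\cos\operatorname{Im}s_i)^{-n'}. \tag{11}
$$
*Then there is a statistic $h(S)\in\mathbb R^p$ with $\|h\|\lesssim1$ and*
$$
\|\mathbb E_\Sigma h-D(s(\Sigma))\,\beta\|\lesssim e^{-nJ'}\qquad\text{for all }\Sigma\in\mathcal P_n(\rho).
$$

*Proof.* Take $F$ from Lemma A.2 and put
$$
D_0(s)=\sum_{\mathcal A}(-1)^{|\mathcal A|}D(s^{\mathcal A})\prod_{i\in\mathcal A}F(s_i).
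$$
Then $|D_0(s)|\lesssim\prod_i(\cos\operatorname{Im}s_i)^{-n'}$ on $\mathbb S^p$. If $s$ is real with all $|s_i|\ge c$, then $|D_0(s)-D(s)|\lesssim e^{-nJ'}$.

When $s_i=0$, the terms for $\mathcal A$ and $\mathcal A\cup\{i\}$ cancel. By evenness, $D_0$ vanishes there to second order. So
$$
\Psi(s)=D_0(s)\Big/\prod_i\tanh^2s_i
$$
is holomorphic on $\mathbb S^p$. It also satisfies $|\Psi(s)|\lesssim\prod_i(\cos\operatorname{Im}s_i)^{-n'}$. Indeed, $|\tanh s_i|\ge1/(Cn)$ when $|s_i|\ge1/n$, and in the remaining variables we apply the maximum principle on the discs $|s_i|\le1/n$.

For $\Lambda\in\mathcal T$ and $\Sigma=\Lambda^{-1}$, define
$$
g(\Lambda)=\Psi(s(\Sigma))\,\operatorname{adj}(\mathbf C(\Sigma))\,\mathbf m(\Sigma).
$$
Being even and symmetric, $\Psi$ is a symmetric holomorphic function of the numbers $\tanh^2s_i\in\mathbb C\setminus[1,\infty)$. These are the eigenvalues of $\mathbf C$, so $g$ is holomorphic. On a task we have $\mathbf m=\mathbf C\beta$, and therefore $g=D_0(s(\Sigma))\beta$.

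We have $\|\Sigma\|\le\|\Lambda_0^{-1}\|$. By (9), $\|\Sigma_{xx}^{-1}\|$ and $\|\Sigma_{zz}^{-1}\|$ are at most $\|\Lambda_0\|\Delta^2$. Thus $\|\mathbf C\|$ and $\|\mathbf m\|$ are at most $\operatorname{cond}(\Lambda_0)^2\Delta^4$. With Lemma A.4, this gives
$$
\|g(\Lambda)\|\lesssim\operatorname{cond}(\Lambda_0)^{2p}\Delta^{4p+n'/2}=\operatorname{cond}(\Lambda_0)^{2p}\Delta^{n/2-d^2}.
$$
Apply Lemma A.5 to each coordinate, and set $h=\operatorname{Re}h_0\cdot\mathbb 1\{\operatorname{cond}(S)\le n^2\}$. Then $\|h\|\lesssim1$.

It remains to bound the effect of the truncation. Let $S_0=\Sigma^{-1/2}S\Sigma^{-1/2}$. Then $\operatorname{cond}(S)\le n\operatorname{cond}(S_0)$ and $\operatorname{cond}(S_0)\le(\operatorname{tr}S_0)^d/\det S_0$. Here $\operatorname{tr}S_0\sim\chi^2_{nd}$, and $\det S_0$ is a product of independent $\chi^2_n,\dots,\chi^2_{n-d+1}$ variables. The chi-square moment formula gives
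$$
\mathbb E(\operatorname{tr}S_0)^{dn/4}\le(Cn)^{dn/4},\qquad \mathbb E(\det S_0)^{-n/4}\le(C/n)^{dn/4}.
$$
By Cauchy–Schwarz, $\mathbb E\operatorname{cond}(S_0)^{n/8}\le e^{Cn}$. The truncation therefore changes the expectation by $\lesssim n^{-n/8}e^{Cn}$, which is smaller than every exponential in $n$. ∎

### A.3 Proof of Theorem 2.1

We first describe the tasks used in the lower bounds. For $s\in\mathbb S$, let
$$
\varphi_s(z,x)=\frac1{2\pi}\exp\Big(-\tfrac12(z^2+x^2)\cosh s+zx\sinh s\Big),\qquad z,x\in\mathbb R.
$$
For real $s$, this is the Gaussian density with variances $\cosh s$ and correlation $\tanh s$. For $s=a+i\theta$,
$$
|\varphi_s(z,x)|=\varphi_a\big(z\sqrt{\cos\theta},\,x\sqrt{\cos\theta}\big), \tag{12}
$$
which has total mass $1/\cos\theta$.

For real $s$ and $|b|\le1/n$, define a task as follows. Draw $(z_1,x_1)$ from $\varphi_s$, and put $y=b\tanh(s)z_1+e$ with an independent standard normal $e$. For $2\le i\le p$, add independent pairs $(z_i,x_i)$ with unit variances and correlation $\rho$. The remaining instruments are independent standard normals.

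Since $y-bx_1$ is independent of $z$, this task has $\beta=be_1$. For fixed $K$ and large $n$, it lies in $\mathcal P_n(\rho)$ whenever $c\le|s|\le K$. Let $Q_{s,b}$ be the law of a context. The law $Q_{0,b}=:Q_0$ does not depend on $b$.

**Lemma A.7 (Continuation).** *Fix $\theta_0<\pi/2$. For large $n$, every $|b|\le1/n$ and every statistic $\xi$ with $|\xi|\le1$, the function $s\mapsto\mathbb E_{Q_{s,b}}\xi$ extends holomorphically to $|\operatorname{Im}s|<\theta_0$, with modulus at most $2(\cos\operatorname{Im}s)^{-n}$.*

*Proof.* The density is holomorphic in $s=a+i\theta$. Integrate its modulus for one sample, first over $y$ and then using (12). The result is
$$
\frac1{\cos\theta}\Big(1-\frac{b^2(\operatorname{Im}\tanh s)^2\cosh a}{\cos\theta}\Big)^{-1/2}.
$$
Since $\operatorname{Im}\tanh s=\sin2\theta/(\cosh2a+\cos2\theta)$, the second factor is $1+O(n^{-2})$ uniformly on the strip. Taking the $n$th power gives the bound. The theorems of Fubini and Morera give holomorphy. ∎

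*Proof of Theorem 2.1.* For the upper bound, apply Lemma A.6 with $D\equiv1$ and $\lambda=0$. For each $J'<J(\rho,0)$, the learner $h$ has bias $\lesssim e^{-nJ'}$. For large $n$ it is clipped at $n^k$, where $k$ depends only on $p$ and $q$.

For the lower bound, let $f$ be clipped at $T_n$ with worst-case bias $\varepsilon$. Put $G_b(s)=\mathbb E_{Q_{s,b}}f_1-b$. Since $G_0(0)-G_{1/n}(0)=1/n$, some $b\in\{0,1/n\}$ has $|G_b(0)|\ge1/(2n)$.

Fix $\lambda>0$ and a large $K$, and put $\gamma_K=\omega([-K,K])$. By Lemma A.7, we may apply Lemma A.3 with $B=3T_n$. This gives
$$
-\log(2n)\le\log(3T_n)+n\gamma J(\rho,\lambda)+\gamma_K\log\varepsilon .
$$
Divide by $n$. Let $n\to\infty$, then $K\to\infty$, and then $\lambda\downarrow0$. We obtain $\liminf n^{-1}\log\varepsilon\ge-J(\rho,0)$. ∎

## B Proofs For Section 3

Consider the average $\bar\xi$, over the $R$ calls, of a statistic with values in $[0,1]$. Given the dataset, the calls are independent. Their conditional mean is a U-statistic of order $n$, whose variance is at most $n/(4N)$ (Hoeffding, 1948). The inequalities of Hoeffding (1963) for independent sums and for U-statistics, together with $R\ge N/n$, give
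$$
\mathbb P\big(|\bar\xi-\mathbb E\bar\xi|\ge t\big)\le4\exp\big(-\lfloor N/n\rfloor t^2/2\big). \tag{13}
$$

### B.1 Proof of Theorem 3.1

For each $J'<J(\rho,0)$, the learner in Theorem 2.1 has $\|h\|\lesssim1$. By (13), its error is $\lesssim N^{-1/2}+e^{-nJ'}$.

Conversely, the error of the mean is at least the bias of the learner, which Theorem 2.1 bounds from below. Also, the tasks of Appendix A.3 with $s=c$ and $b\in\{0,N^{-1/2}\}$ give laws of the whole dataset with bounded Kullback–Leibler divergence. By Le Cam's two-point method, every procedure has error at least a constant times $N^{-1/2}$. ∎

### B.2 Proof of Theorem 3.2

*Proof of (i).* By continuity, choose $\rho_1<\rho$ and $J'$ with
$$
\frac1{2\tau}<J'<J(\rho,\lambda),\qquad\lambda=I(\rho_1).
$$
Let $Z$ and $X$ hold the first $n'$ samples, and let $P_Z$ project onto the column space of $Z$. Define
$$
\chi=\mathbb 1\{X^\top P_ZX\succeq\rho_1^2X^\top X\}.
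$$
This statistic is invariant under separate invertible linear maps of $z$ and of $x$. Hence $\mathbb E_\Sigma\chi=D(s(\Sigma))$, where $D(s)$ is the integral of $\chi$ when the pairs $(z_i,x_i)$ are independent with densities $\varphi_{s_i}$ and the other instruments are standard normal.

The function $D$ is symmetric, even in each variable, and holomorphic on $\mathbb S^p$. By (12) and scale invariance,
$$
|D(s)|\le D(\operatorname{Re}s)\prod_i(\cos\operatorname{Im}s_i)^{-n'}.
$$
Suppose $s$ is real and vanishes on $\mathcal A$. Then the columns $X_i$ with $i\in\mathcal A$ are independent standard normal vectors, independent of $Z$. If $\chi=1$, each ratio $\|P_ZX_i\|^2/\|X_i\|^2$ is at least $\rho_1^2$. Given $Z$, these ratios are independent $\mathrm{Beta}(q/2,(n'-q)/2)$ variables. Each exceeds $\rho_1^2$ with probability $\lesssim(1-\rho_1^2)^{n/2}=e^{-n\lambda}$. This proves (11), so Lemma A.6 supplies a statistic $h$.

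Next we show that $D(s(\Sigma))\ge1/2$ on $\mathcal P_n(\rho)$ for large $n$. Fix $\delta>0$. With probability tending to one, uniformly in $\Sigma$, the sample covariance lies between $(1-\delta)\Sigma$ and $(1+\delta)\Sigma$. Schur complements are monotone, so on this event
$$
X^\top(\mathbf I-P_Z)X\preceq\frac{1+\delta}{1-\delta}(1-\rho^2)X^\top X.
$$
For small $\delta$, this forces $\chi=1$.

Put $\bar\chi(S)=\mathbb E[\chi\mid S]$, which does not depend on $\Sigma$ because $S$ is sufficient. Let $f$ be given by Algorithm 2. For $|b|<2$, we have $f_i\le b$ exactly when $MU\le b\bar\chi-h_i$, up to a null event. Therefore
$$
\mathbb P(f_i\le b)=\frac12+\frac{bD(s(\Sigma))-\mathbb Eh_i}{2M}.
$$

Take $b=\beta_i\pm t$ with $t=8Mn^2N^{-1/2}$. By Lemma A.6 and the choice of $J'$, $|\mathbb Eh_i-D(s(\Sigma))\beta_i|=o(N^{-1/2})$. So the two probabilities lie on opposite sides of $1/2$, each at distance at least $t/(8M)=n^2N^{-1/2}$. By (13), the median lies within $t$ of $\beta_i$, except with probability $o(1/N)$. Since $|f_i|\le2$ and $M\lesssim1$, part (i) follows. ∎

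*Proof of (ii).* Suppose the claim fails. Then along a subsequence there are learners with $\mathrm{Err}_{\rm med}(f)\le\varepsilon/4$, where $\varepsilon=N^{-1/2+o(1)}$. We may assume $\varepsilon\ge\sqrt{n/N}$.

**1) Consequences of accuracy.** For a task in $\mathcal P_n(\rho)$ with $\beta_1=b$, let $\mu=\mathbb P(b-\varepsilon<f_1\le b+\varepsilon)$. We claim that
$$
\mu\ge\frac1{2\sqrt R},\qquad\Big|\mathbb P(f_1\le b)-\frac12\Big|\le4\mu+\varepsilon. \tag{14}
$$
Let $\Phi$ be the conditional distribution function of $f_1$ in one call, given the dataset. Put $\hat\mu=\Phi(b+\varepsilon)-\Phi(b-\varepsilon)$, so that $\mathbb E\hat\mu=\mu$. By Markov's inequality, the median lies in $(b-\varepsilon,b+\varepsilon]$ with probability at least $15/16$.

The median of $R$ independent uniform variables on $[0,1]$ has density at most $\sqrt R$. The conditional probability of the preceding event is thus at most $\sqrt R\,\hat\mu$. This gives the first inequality.

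Unless $\Phi(b-\varepsilon)<1/2<\Phi(b+\varepsilon)$, the median misses the interval with conditional probability at least $1/2$. Hence $|\Phi(b)-1/2|\le\hat\mu$ with probability at least $7/8$. By the inequalities of Markov and Chebyshev, each of
$$
\hat\mu\le4\mu,\qquad|\Phi(b)-\mathbb P(f_1\le b)|\le\sqrt{n/N}
$$
holds with probability at least $3/4$. The three events intersect, which gives the second inequality.

**2) The learner must sometimes give an estimate under $Q_0$.** Let $\mathcal E=\{|f_1|<1/(2n)\}$. We show that
$$
Q_0(\mathcal E)\ge e^{-nI(\rho)-o(n)}. \tag{15}
$$
Modify the tasks of Appendix A.3 so that $(z_1,x_1)$ has unit variances and correlation $\rho$, and $y=b\rho z_1+e$. These tasks also lie in $\mathcal P_n(\rho)$ and have $\beta_1=b$. Let $\ell$ be the density of this pair relative to $\varphi_0$. For every $|b|\le1/n$, the likelihood ratio of a context relative to $Q_0$ is at most
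$$
L=\prod_{j=1}^n\ell(z_{j1},x_{j1})\exp\Big(\frac{z_{j1}^2+y_j^2}{2n}\Big).
$$
Integrate the first inequality of (14) over $|b|\le1/(4n)$. Since $\varepsilon<1/(4n)$,
$$
\frac1{4n\sqrt R}\le2\varepsilon\,\mathbb E_{Q_0}[L\mathbb 1_{\mathcal E}].
$$
As $R\le N$, this gives $\mathbb E_{Q_0}[L\mathbb 1_{\mathcal E}]\ge e^{-o(n)}$.

For $r>1$ close to $1$, dominated convergence gives $n^{-1}\log\mathbb E_{Q_0}L^r\to\log\mathbb E_{\varphi_0}\ell^r$. Hölder's inequality then yields
$$
\liminf\frac1n\log Q_0(\mathcal E)\ge-\frac{\log\mathbb E_{\varphi_0}\ell^r}{r-1}.
$$
As $r\downarrow1$, the right side tends to $-\mathbb E_{\varphi_0}[\ell\log\ell]=-I(\rho)$. This proves (15).

**3) Continuation to the zero first stage.** Put $G_b(s)=Q_{s,b}(f_1\le b)-1/2$. The function $b\mapsto G_b(0)$ is nondecreasing. It rises by at least $Q_0(\mathcal E)$ between $-1/(2n)$ and $1/(2n)$. So on one of the intervals $[1/(2n),1/n]$ and $[-1/n,-1/(2n)]$, which we call $\mathcal B$,
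$$
|G_b(0)|\ge Q_0(\mathcal E)/2\qquad\text{for all }b\in\mathcal B.
$$

Fix a large $K$, and let $s$ be real with $c\le|s|\le K$. Write $\mu_b(s)$ for the value of $\mu$ under $Q_{s,b}$. The ratio $dQ_{s,b}/dQ_{s,0}$ is at most $\exp(\sum_j(z_{j1}^2+y_j^2)/(2n))$. This bound does not depend on $b$, and its expectation is bounded by a constant depending only on $K$. By Fubini's theorem, $\int_{\mathcal B}\mu_b(s)\,db\le C_K\varepsilon$. By (14), the average of $|G_b(s)|$ over $\mathcal B$ is then at most $C_K'n\varepsilon$.

By Lemma A.7, we may apply (8) to $G_b$ with $\lambda=I(\rho)$ and $B=3$. Average over $b\in\mathcal B$, and use (15) and the concavity of the logarithm. With $\gamma_K=\omega([-K,K])$, we get
$$
-nI(\rho)-o(n)\le n\big(\gamma J(\rho,I(\rho))-I(\rho)\big)+\gamma_K\log(C_K'n\varepsilon).
$$
Since $\log\varepsilon=-n/(2\tau)+o(n)$, it follows that $\gamma_K/(2\tau)\le\gamma J(\rho,I(\rho))$. Letting $K\to\infty$ gives $\tau\ge\tau_{\rm med}(\rho)$, a contradiction. ∎

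### B.3 Proof of Proposition 3.1 and of the weak-instrument limits

*Proof of Proposition 3.1.* Let $z,e,e'$ be independent standard normals. Put $x=\rho z+\sqrt{1-\rho^2}\,e$ and $y=e+e'$, so that $\beta=0$. On one context, the 2SLS estimate is
$$
f=\frac{\xi+\xi'}{\rho\|Z\|+\sqrt{1-\rho^2}\,\xi},
$$
where $\xi,\xi'$ are independent standard normals, independent of $Z$. Let $\mathcal N$ be the event that the denominator is negative. Then
$$
\mathbb P(f\le0)-\tfrac12=\mathbb E[\operatorname{sign}(\xi+\xi')\mathbb 1_{\mathcal N}].
$$
The tail of Student's distribution gives $\mathbb P(\mathcal N)=e^{-nI(\rho)+o(n)}$. On $\mathcal N$, the mean of the sign given $(Z,\xi)$ is negative. It is bounded away from zero when $\|Z\|\ge1$, and $\mathbb P(\|Z\|<1)$ is superexponentially small. Hence $\mathbb P(f\le0)=1/2-\eta$ with $\eta=e^{-nI(\rho)+o(n)}$.

Conditioning on $(Z,\xi)$ shows that $f$ has density at most $\sqrt n$. So $\mathbb P(f\le\eta/(2\sqrt n))\le1/2-\eta/2$. Since $\tau I(\rho)<1/2$, (13) shows that the median exceeds $\eta/(2\sqrt n)$ with probability tending to one. ∎

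*The limits.* As $\rho\to0$, we have $c\sim\rho$, $I(\rho)\sim c^2/2$ and $\psi(c\kappa)\sim c^2\kappa^2/2$. By (7),
$$
c^{-1}A_{c\kappa}(cv)\to\frac2\pi\sqrt{\kappa^2-v^2}
$$
uniformly for bounded $\kappa$. By monotonicity, $W/c$ converges to the solution $\kappa$ of the limiting equation, and then $\rho^2\tau\to\kappa^{-2}$.

For $\lambda=0$, (2) gives $\kappa=\pi/2$. For $\lambda=I(\rho)$, the limiting equation is
$$
\int_0^\kappa\Big(\frac2\pi\sqrt{\kappa^2-v^2}-1\Big)_+dv=\frac12 .
$$
With $\kappa=\pi/(2\cos\theta)$, the integral equals $\frac\pi4(\theta\sec^2\theta-\tan\theta)$. This gives the table. ∎

### B.4 Proof of Corollary 3.1

Both learners are bounded measurable functions $f(S,U)$. Embed each $v_j=(z_j,x_j,y_j)$ together with a constant coordinate and $d^2$ empty coordinates. Use the queries $v_{n+1}=(Ue_1,x_{n+1},0)$ with $x_{n+1}\in\{0,e_1,\dots,e_p\}$.

Since $\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)=t$, an attention layer with $2d$ heads writes $(n+1)^{-1}\sum_{j\le n+1}v_jv_j^\top$ into the empty coordinates. The quantity $x_{n+1}^\top f(S,U)$ is then a bounded measurable function of the query token.

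For fixed $n$, Assumption 1(ii) bounds all context densities by a constant multiple of one Gaussian density. One-hidden-layer ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). By Lusin's theorem, for every $\eta>0$ there is therefore an MLP that computes this quantity within $\eta$ for all $p+1$ queries, except on an event of probability at most $\eta$ under every task.

Clip the readout at $T=\sup\|f\|$. Except with probability $R\eta$, the finite differences reproduce each coordinate of $f$ within $2\eta$ in all $R$ calls. The error of either aggregate thus changes by $O(\eta+T\sqrt{R\eta})$, which is below $1/N$ for small enough $\eta$. ∎
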